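\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{On the Critical Dimension for Superlinear Convergence of the Barzilai-Borwein Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Barzilai-Borwein (BB) method can converge superlinearly on quadratics in two and three variables. A simplified model of Dai and Fletcher predicts that this ends at dimension four. We show that it does not: on a nonempty open set of four-dimensional quadratics and initial points, the BB gradients satisfy $\|g_k\|=e^{-\Theta(k^2)}$. This behavior survives when each stepsize is moved a small fraction of the way towards the short BB stepsize. We also prove that four is the largest dimension in which such stable superlinear convergence occurs. If the fractions are drawn from an arbitrarily short interval, then for every Hessian with at least five distinct eigenvalues and every nondegenerate initial point, convergence is almost surely no faster than linear. With four distinct eigenvalues it is almost surely no faster than $e^{-O(k^2)}$, which matches our example.
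\end{abstract}

\section{Introduction}\label{sec:intro}

The Barzilai-Borwein (BB) method \cite{bb} is a gradient method whose stepsize comes from the most recent secant pair. An iteration costs no more than one of the steepest descent (SD) method, but far fewer iterations are usually needed. For this reason the BB stepsize is a standard component of large-scale solvers \cite{raydan97,spg}.

The theory of the method is mostly concerned with strongly convex quadratics. Raydan \cite{raydan93} proved convergence in every dimension $n$, and Dai and Liao \cite{dailiao} proved that it is $R$-linear. Li and Sun \cite{lisun} obtained the rate $1-1/\kappa$, where $\kappa$ is the condition number, and gave an initial point with rate $(\kappa-1)/(\kappa+1)$. Yang and Yuan \cite{yy1} showed that the latter is the exact worst case. The slow initial point is very special, however, and for $n=2$ almost every initial point gives superlinear convergence \cite{bb,dai13}. Li and Sun therefore asked whether generic initial points are much faster in higher dimensions as well.

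The prevailing picture goes back to Dai and Fletcher \cite{df}. They took logarithms of the gradient components and discarded the bounded terms. The resulting model, together with experiments, indicates superlinear convergence for $n\le3$ and linear convergence for $n\ge4$. Two recent results on the true iteration fit this picture. Gu \cite{gu3} found open sets of superlinear initial points for $n=3$ when the eigenvalues are not equally spaced. Li, Jiang and Hong \cite{ljh} constructed, with computer assistance, an open set of problems with linear convergence for each $n\geq4$. Their matrices lie near one particular spectrum, so their result leaves open what happens for other matrices. Gu \cite{gu3} explicitly asks whether the true iteration has a boundary between three and four dimensions.

In this paper we show that superlinear convergence extends to dimension four, and that in a stable form it extends no further.
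\begin{itemize}
\item For $n=4$, the BB method satisfies $\|g_k\|=e^{-\Theta(k^2)}$ on an open set of matrices and initial points (Theorem~\ref{thm:four}). The speed comes from the bounded terms that the simplified model discards. The proof can be checked by hand.
\item For $n\ge5$ and every matrix, superlinear convergence requires cancellations in the Rayleigh quotients whose average depth tends to infinity (Proposition~\ref{prop:budget}). An arbitrarily small random move of the stepsize towards the short BB stepsize rules this out, and gives a linear lower bound from every nondegenerate initial point (Theorem~\ref{thm:lower}). Small moves of the same kind do not affect the four-dimensional example.
\end{itemize}
The randomization in the second statement is a real hypothesis. We do not prove that the unperturbed method is only linear from almost every initial point when $n\ge5$.

Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:motivation} explains informally why dimension four is critical. Section~\ref{sec:main} states both theorems and proves the lower bounds. Section~\ref{sec:example} constructs the four-dimensional example, and Section~\ref{sec:conclusion} concludes.

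\section{The BB Method for the Quadratic Case}\label{sec:setting}

After a translation, the problem is to minimize $\frac12x^\top Ax$ with $A$ symmetric positive definite. A gradient method has the form $x_{k+1}=x_k-\alpha_kg_k$ with $g_k=Ax_k$. The projection of $g_k$ onto an eigenspace of $A$ stays on a fixed line, so equal eigenvalues can be merged. We therefore let $n\geq2$ be the number of distinct eigenvalues $0<\lambda_1<\dots<\lambda_n$ and treat it as the dimension. Put $\kappa=\lambda_n/\lambda_1$. The coefficients $d_k^i$ of $g_k$ in an orthonormal eigenbasis satisfy
\begin{equation}\label{eq:coef}
d_{k+1}^i=(1-\alpha_k\lambda_i)\,d_k^i .
\end{equation}
Define the weights, their mean and their variance by
\[
p_k^i=\frac{(d_k^i)^2}{\|g_k\|^2},\qquad \mu_k=\sum_i\lambda_ip_k^i,\qquad V_k=\sum_i(\lambda_i-\mu_k)^2p_k^i .
\]
The long and short BB stepsizes are
\[
\alpha_{k+1}^L=\frac{g_k^\top g_k}{g_k^\top Ag_k}=\frac1{\mu_k},\qquad
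\alpha_{k+1}^S=\frac{g_k^\top Ag_k}{g_k^\top A^2g_k}=\frac{\mu_k}{\mu_k^2+V_k}.
\]
As in \cite{lisun}, the first step is an SD step, $\alpha_0=1/\mu_0$. For $k\ge1$ we allow the family of Dai, Huang and Liu \cite{dhl},
\begin{equation}\label{eq:family}
\alpha_k=\gamma_k\alpha_k^L+(1-\gamma_k)\alpha_k^S,\qquad \gamma_k\in[0,1].
\end{equation}
\emph{The BB method} is the case $\gamma_k\equiv1$. Convergence is \emph{superlinear} if $\|g_k\|^{1/k}\to0$.

We call $x_0$ \emph{nondegenerate} if $d_1^i\ne0$ for all $i$. This excludes only the null set on which $d_0^i=0$ or $\mu_0=\lambda_i$ for some $i$. Write $a_k=1/\alpha_k$. Both $1/\alpha_{k+1}^L$ and $1/\alpha_{k+1}^S$ are weighted averages of the eigenvalues present in $g_k$. For a nondegenerate $x_0$, induction then gives $a_k\in(\lambda_1,\lambda_n)$, $d_k^1d_k^n\neq0$ and $V_k>0$ for all $k$. In particular,
\begin{equation}\label{eq:onestep}
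\|I-\alpha_kA\|\le\kappa .
\end{equation}
We also record that
\begin{equation}\label{eq:width}
\alpha_{k+1}^L-\alpha_{k+1}^S=\frac{V_k}{\mu_k(\mu_k^2+V_k)}\ge\frac{V_k}{\lambda_n^3},
\qquad
0\le a_{k+1}-\mu_k\le(1-\gamma_{k+1})\frac{V_k}{\lambda_1}.
\end{equation}
The second estimate holds because $a_{k+1}-\mu_k=(1-\gamma_{k+1})a_{k+1}V_k/(\mu_k^2+V_k)$ and $a_{k+1}\le(\mu_k^2+V_k)/\mu_k$.

\section{Dynamics of the Coefficients}\label{sec:motivation}

This section is only motivation, and the proofs do not rely on it.

Li and Sun \cite{lisun} observed that a coefficient which dominates the others collapses within two iterations. Let us estimate the size of the collapse. Suppose that $(d_k^i)^2$ has just become the largest squared coefficient, and that the next in line is smaller by a factor $\varepsilon\ll1$. The stepsize computed from $g_k$ then differs from $1/\lambda_i$ by about $\varepsilon$. Because of the delay, coefficient $i$ leads for two iterations and receives two such steps. Two things follow.
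\begin{enumerate}
\item The squared coefficient $(d^i)^2$ is multiplied by about $\varepsilon^4$, and so is the product of all the squared coefficients.
\item The squared norm $\|g\|^2$ is multiplied by about $\varepsilon$, since the next coefficient takes over.
\end{enumerate}
To keep the coefficients as well separated as before, the product would have to fall by $\varepsilon^n$. There is thus a surplus for $n\le3$ and a deficit for $n\ge5$.

For $n=4$ the powers of $\varepsilon$ balance, so constant factors decide the outcome. Suppose the lead passes through the indices in the order $1,2,3,4,1,\dots$. When index $2$ or $3$ takes the lead, its predecessor and its successor have comparable weights and lie on opposite sides of it in the spectrum. Their effects on the Rayleigh quotient can partly cancel, which makes the step more accurate. We will find a stable pattern in which this multiplies $\varepsilon$ by about $3/4$ in each round. Then $\varepsilon$ decays geometrically, and $\log(1/\|g_k\|)$ grows like $k^2$.

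\section{Main Results}\label{sec:main}

We first measure cancellation. In the situation above, the gap between the two BB stepsizes is also of order $\varepsilon$, so it is the natural unit for the accuracy of a step.

\begin{definition}[Resonance]
The resonance of step $k\ge1$ and the accumulated resonance are
\[
\rho_k=\max\left\{0,\ \log\frac{\alpha_k^L-\alpha_k^S}{\min_i|\alpha_k-1/\lambda_i|}\right\}\in[0,\infty],
\qquad R_k=\sum_{j=1}^{k-1}\rho_j .
\]
\end{definition}

The next proposition makes the count of Section~\ref{sec:motivation} rigorous. It needs no assumption that some coefficient dominates.

\begin{proposition}\label{prop:budget}
Let $x_0$ be nondegenerate and let $\gamma_k\in[0,1]$ be arbitrary. Put
\[
\delta=\min_{i\ne j}\Big|\frac1{\lambda_i}-\frac1{\lambda_j}\Big|,\qquad
c_A=\kappa^{-4}\prod_{i=1}^{n-1}\frac{\delta\lambda_i}{2},\qquad
\Phi_k=\frac{\prod_{i=1}^n|d_k^i|}{\|g_k\|^2\|g_{k-1}\|^2}.
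\]
Then for all $k\ge1$,
\begin{align}
\|g_{k+1}\|^2&\le\frac{\kappa^2}{\lambda_1^2}\,V_{k-1}\,\|g_{k-1}\|^2,\label{eq:drop}\\
\Phi_{k+1}&\ge c_Ae^{-\rho_k}\,\Phi_k,\label{eq:phi}\\
\|g_k\|^{n-4}\prod_{i=1}^n(p_k^i)^{1/2}&\ge\kappa^{-2}\,\Phi_1\,c_A^{k-1}e^{-R_k}.\label{eq:budget}
\end{align}
In particular, if $n\ge5$ and the BB method converges superlinearly, then $R_k/k\to\infty$.
\end{proposition}

\begin{proof}
The convex function $\alpha\mapsto\|(I-\alpha A)g_{k-1}\|^2$ is minimized at $\alpha_k^S$. Its value at $\alpha_k$ is therefore at most its value at $\alpha_k^L$, which is $V_{k-1}\|g_{k-1}\|^2/\mu_{k-1}^2$. Since $g_{k+1}=(I-\alpha_{k-1}A)(I-\alpha_kA)g_{k-1}$, inequality \eqref{eq:drop} follows from \eqref{eq:onestep}.

All the numbers $1/\lambda_i$, except possibly one nearest to $\alpha_k$, are at distance at least $\delta/2$ from $\alpha_k$. By \eqref{eq:width} and the definition of $\rho_k$,
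\begin{equation}\label{eq:nearest}
\min_i|\alpha_k-1/\lambda_i|\ge e^{-\rho_k}V_{k-1}/\lambda_n^3 .
\end{equation}
Combining these facts with \eqref{eq:drop} gives
\[
\prod_{i=1}^n|1-\alpha_k\lambda_i|
\ge\Big(\prod_{i=1}^n\lambda_i\Big)\Big(\frac\delta2\Big)^{n-1}\frac{e^{-\rho_k}V_{k-1}}{\lambda_n^3}
\ge c_Ae^{-\rho_k}\frac{\|g_{k+1}\|^2}{\|g_{k-1}\|^2}.
\]
By \eqref{eq:coef}, this proves \eqref{eq:phi}. To obtain \eqref{eq:budget}, iterate \eqref{eq:phi} and use $\|g_{k-1}\|\ge\|g_k\|/\kappa$. The last assertion follows from \eqref{eq:budget}, because $p_k^i\le1$ and $\Phi_1>0$.
\end{proof}

An arbitrarily small amount of randomness keeps the average resonance bounded. This yields a lower bound for all matrices.

\begin{theorem}\label{thm:lower}
Let $A$ have $n\ge4$ distinct eigenvalues, let $x_0$ be nondegenerate, and let $0<\sigma\le1$. Suppose that the $\gamma_k$ in \eqref{eq:family} are independent and uniform on $[1-\sigma,1]$. Then the following hold almost surely.
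\begin{enumerate}
\item If $n\ge5$, then
\[
\liminf_{k\to\infty}\|g_k\|^{1/k}\ge\Big(\frac{c_A\,\sigma}{32n}\Big)^{1/(n-4)}>0 .
\]
\item If $n=4$, then $\|g_k\|\ge e^{-Ck^2}$ for all large $k$, where $C$ depends only on $A$ and $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $B=2n/\sigma$. Given $\gamma_1,\dots,\gamma_{k-1}$, the stepsize $\alpha_k$ is uniform on an interval of length $\sigma(\alpha_k^L-\alpha_k^S)>0$. For $u\ge1$, the event $e^{\rho_k/2}>u$ confines $\alpha_k$ to $n$ intervals of length $2u^{-2}(\alpha_k^L-\alpha_k^S)$. Its conditional probability is thus at most $B/u^2$, and
\[
\mathbb E\big[e^{\rho_k/2}\mid\gamma_1,\dots,\gamma_{k-1}\big]\le\int_0^\infty\min\{1,B/u^2\}\,du=2\sqrt B .
\]
Hence $\mathbb E\,e^{R_k/2}\le(2\sqrt B)^k$, and Markov's inequality gives $\mathbb P(R_k>k\log(16B))\le2^{-k}$. By the Borel-Cantelli lemma, almost surely
\begin{equation}\label{eq:R}
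R_k\le k\log(32n/\sigma)\quad\text{for all large }k.
\end{equation}
Inserting this in \eqref{eq:budget} proves the first statement.

Let $n=4$. Now \eqref{eq:budget} and \eqref{eq:R} give $\prod_ip_k^i\ge e^{-C_1k}$ for large $k$. Moreover,
\[
V_k=\sum_{i<j}p_k^ip_k^j(\lambda_i-\lambda_j)^2\ge(\lambda_4-\lambda_1)^2\prod_ip_k^i .
\]
Since $\rho_k\le R_{k+1}$, it follows from \eqref{eq:nearest} that $\min_i|1-\alpha_k\lambda_i|\ge e^{-C_2k}$ for large $k$. Here $C_1$ and $C_2$ depend only on $A$ and $\sigma$. Thus $\|g_{k+1}\|\ge e^{-C_2k}\|g_k\|$ for large $k$, and multiplying these inequalities proves the second statement.
\end{proof}

Our second theorem, proved in Section~\ref{sec:example}, shows that the BB method itself can be superlinear in dimension four. It also shows that neither the condition $n\ge5$ nor the exponent $k^2$ in Theorem~\ref{thm:lower} can be improved.

\begin{theorem}\label{thm:four}
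For every $\kappa>1$ there exist a matrix $A^*\in\mathcal S^4_{++}$ with four distinct eigenvalues and condition number $\kappa$, a point $x_0^*$, a neighborhood $\Omega$ of $(A^*,x_0^*)$ in $\mathcal S_{++}^4\times\mathbb R^4$, and constants $\sigma,c,C>0$ with the following property. For every $(A,x_0)\in\Omega$, the BB method satisfies $d_k^i\ne0$ for all $i$ and $k$,
\[
\frac{\|g_{k+2}\|}{\|g_k\|}\to0,\qquad\text{and}\qquad e^{-Ck^2}\le\|g_k\|\le e^{-ck^2}\quad\text{for all large }k .
\]
The same conclusions hold for \eqref{eq:family} with any sequence $\gamma_k\in[1-\sigma,1]$.
\end{theorem}

\textbf{Remark 1}: Call a pair $(A,x_0)$ with nondegenerate $x_0$ \emph{stably superlinear} if, for some $\sigma>0$, convergence is superlinear for every sequence $\gamma_k\in[1-\sigma,1]$. The two theorems show that such pairs fill an open set for $n=4$ and do not exist for any $n\ge5$.

\textbf{Remark 2}: The perturbations may fade quickly. If $\gamma_k$ is uniform on $[1-\sigma_k,1]$, the proof of \eqref{eq:R} gives $R_k\le\sum_{j<k}\log(32n/\sigma_j)$ for large $k$. For $n\geq5$, even $\sigma_k=2^{-k}$ therefore forces $\|g_k\|\ge e^{-O(k^2)}$ almost surely. This excludes the doubly exponential decay that occurs for $n=2$.

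\textbf{Remark 3}: Inequality \eqref{eq:drop} quantifies the observation of Li and Sun. A similar two-step estimate, and the sum of the logarithms of the weights, appear in Gu's analysis of $n=3$ \cite{gu3}. Yang and Yuan \cite{yy2} use a weighted product of the two extreme coefficients as a Lyapunov function. In both works these quantities give upper bounds on $\|g_k\|$, whereas $\Phi_k$ gives lower bounds.

\section{Example with Superlinear Convergence in Dimension Four}\label{sec:example}

Let $n=4$. As in \cite{ljh}, we describe the iteration by a \emph{state} $(a,w)$. Here $a$ is the reciprocal of the stepsize about to be used, and $w\in(0,\infty)^4$ is the vector of squared coefficients up to a positive factor. With $\mu(w)=\sum_i\lambda_iw^i/\sum_iw^i$, one BB step is
\begin{equation}\label{eq:F}
F(a,w)=\Big(\mu(w),\ \big((\lambda_i-a)^2w^i\big)_{i=1}^4\Big).
\end{equation}
If $\gamma_k\in[1-\sigma,1]$, then by \eqref{eq:width} the first entry changes by at most $\sigma/\lambda_1$ times the variance of $w$. The initial states are those with $a=\mu(w)$.

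The proof has three parts. We derive a limiting recurrence for widely separated weights. We then find an attracting solution of it that decays geometrically. Finally, we show that this solution can be approached from an initial state.

\subsection{The limiting recurrence}

Indices of eigenvalues and weights are read modulo $4$. Put
\begin{gather*}
D_t=\lambda_{t+1}-\lambda_t,\qquad E_t=\lambda_{t+2}-\lambda_t=-E_{t+2},\qquad \Pi=D_1D_2D_3D_4<0,\\
c_t=\frac{D_{t-1}^2}{E_{t-1}^2},\qquad \omega_t=|D_{t-1}D_tE_t|,\qquad K_t=\frac{\omega_t^4}{\Pi^3}.
\end{gather*}
Given $t$ and a state $(a,w)$, let $r_j=w^{t+j}/w^{t+j-1}$ for $j=1,2,3$. The \emph{coordinates of phase $t$} are $X=(e,f,f',f'')$, where
\[
e=a-\lambda_t,\quad f=D_tr_1,\quad f'=D_{t+1}\Big(\frac{E_t}{D_t}\Big)^4r_2,\quad
f''=D_{t+2}\Big(\frac{E_{t+1}D_{t+3}}{D_{t+1}E_t}\Big)^4r_3 .
\]
They determine the state. The signs of $f,f',f''$ are those of $D_t,D_{t+1},D_{t+2}$.

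\begin{proposition}\label{prop:limit}
Fix $H>1$. Suppose that the four coordinates of phase $t$ have absolute values in $[\varepsilon/H,H\varepsilon]$. After two steps with $\gamma_k\in[1-\sigma,1]$, the coordinates of phase $t+1$ are $\Lambda_t(X)+O(\varepsilon^2+\sigma\varepsilon)$ as $\varepsilon,\sigma\to0$, where
\begin{equation}\label{eq:Lambda}
\Lambda_t(e,f,f',f'')=\Big(c_{t+1}f'-\frac{e^2}{f},\ f',\ f'',\ \frac{K_te^2f}{f'f''}\Big).
\end{equation}
In both steps the weights have variance $O(\varepsilon)$, and the reciprocal stepsize has distance $\Theta(\varepsilon)$ from the spectrum. The estimates are locally uniform in the eigenvalues.
\end{proposition}

\begin{proof}
List the weights in the order $t,t+1,t+2,t+3$, and let $\simeq$ denote equality of each entry up to a factor $1+O(\varepsilon+\sigma)$. Initially $w=(1,r_1,r_1r_2,r_1r_2r_3)$, which has variance $O(\varepsilon)$. The state $(\tilde a,\tilde w)$ after one step satisfies
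\[
\tilde a-\lambda_t\simeq f,\qquad
\tilde w\simeq\big(e^2,\ D_t^2r_1,\ E_t^2r_1r_2,\ D_{t+3}^2r_1r_2r_3\big).
\]
The entries of $\tilde w$ have orders $\varepsilon^2,\varepsilon,\varepsilon^2,\varepsilon^3$. So index $t+1$ now leads, and the variance is again $O(\varepsilon)$. The state $(a^+,w^+)$ after the second step satisfies
\begin{align*}
a^+-\lambda_{t+1}&=\frac{-D_te^2+D_{t+1}E_t^2r_1r_2}{D_t^2r_1}+O(\varepsilon^2+\sigma\varepsilon)\\
&=c_{t+1}f'-\frac{e^2}f+O(\varepsilon^2+\sigma\varepsilon),\\
w^+&\simeq\big(e^2f^2,\ D_t^4r_1,\ E_t^4r_1r_2,\ D_{t+3}^4r_1r_2r_3\big).
\end{align*}
The ratios of phase $t+1$ are therefore
\[
r_1^+\simeq\frac{E_t^4}{D_t^4}r_2,\qquad r_2^+\simeq\frac{D_{t+3}^4}{E_t^4}r_3,\qquad
r_3^+\simeq\frac{e^2f^2}{D_{t+3}^4r_1r_2r_3}.
\]
Substitution gives $f^+\simeq f'$, $(f')^+\simeq f''$ and
\[
ff'f''\,(f'')^+\simeq\frac{\Pi E_t^4}{D_{t+1}^4D_{t+2}^4}\,e^2f^2=K_te^2f^2 .\qedhere
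\]
\end{proof}

\subsection{An attracting solution}

Each $\Lambda_t$ depends only on the differences of the eigenvalues. It is homogeneous of degree one, so, with the signs of the coordinates fixed, it acts on the \emph{shape}
\[
u(X)=\big(\log|e/f|,\ \log|f'/f|,\ \log|f''/f'|\big).
\]

\begin{proposition}\label{prop:cycle}
There exist $b\in[21.78,21.95]$, $m\in[0.0656,0.0657]$ and $\zeta\in[0.9308,0.9313]$ such that the following holds when $(D_1,D_2,D_3)=(b,m,1)$. There are vectors $X_t=(e_t,f_t,f_{t+1},f_{t+2})$ with $e_t\ne0$, $f_tD_t>0$ and $e_2>0$ such that
\[
\Lambda_t(X_t)=X_{t+1},\qquad X_{t+4}=\zeta^4X_t .
\]
Moreover, the map that $\Lambda=\Lambda_4\circ\Lambda_3\circ\Lambda_2\circ\Lambda_1$ induces on shapes has a derivative of spectral radius less than one at its fixed point $u(X_1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to five equations.} Let $v_t>0$ and $Q_t$ have period four, with $(Q_1,Q_2,Q_3,Q_4)=(v_1^2,v_2^2,-v_3^2,v_4^2)$. Set
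\[
f_t=\frac{\operatorname{sign}(D_t)\,\zeta^t}{\omega_t\sqrt{c_t}\,v_t},\qquad e_t=c_tQ_tf_t .
\]
These have the required signs, and $X_{t+4}=\zeta^4X_t$. The relations $\Lambda_t(X_t)=X_{t+1}$ say that, for all $t$,
\[
f_tf_{t+1}f_{t+2}f_{t+3}=K_te_t^2f_t^2,\qquad e_t=c_tf_t-e_{t-1}^2/f_{t-1}.
\]
Since $\prod_{t=1}^4\omega_t\sqrt{c_t}=|\Pi|^3$, the first relation is equivalent to $\zeta^6=v_1v_2v_3v_4$. The second, divided by $c_tf_t$, is equivalent to
\[
\zeta\,\frac{1-Q_t}{v_t}=\operatorname{sign}(D_{t-1}D_t)\,v_{t-1}^3B_t,\qquad
B_t=\frac{c_{t-1}^{3/2}\,\omega_t}{c_t^{1/2}\,\omega_{t-1}}=\frac{D_{t+2}^2|D_t|}{|D_{t-1}|E_t^2}.
\]
With $y=b/(b+m)$ and $z=b/(b+m+1)$, we have
\[
B_1=\frac{zy^2}{b^2},\qquad B_2=\frac{bm}{z^2(1+m)^2},\qquad B_3=\frac{y^2}m,\qquad B_4=mzB_2 .
\]
We choose $v_2=1/2$ and $v_3=6/5$. It remains to solve
\begin{equation}\label{eq:five}
\begin{gathered}
\zeta^6=\tfrac35v_1v_4,\qquad \tfrac{61}{30}\zeta=\tfrac18B_3,\qquad \tfrac32\zeta=v_1^3B_2,\\
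\zeta(v_1-v_1^{-1})=v_4^3B_1,\qquad \zeta(v_4-v_4^{-1})=\tfrac{216}{125}B_4 .
\end{gathered}
\end{equation}

\emph{Step 2: existence.} Regard $(v_1,v_4,y,z)$ as a free point of the box
\[
[1.001,1.002]\times[1.083,1.085]\times[0.9969,0.9971]\times[0.953,0.954].
\]
Define the following quantities in order, with $\hat v_1,\hat v_4>0$. Each range follows by inserting endpoints of the box and of the earlier ranges.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
Definition & Range\\
\midrule
$\zeta=(3v_1v_4/5)^{1/6}$ & $[0.9308,\ 0.9313]$\\
$m=15y^2/(244\zeta)$ & $[0.0656,\ 0.0657]$\\
$b=3\zeta z^2(1+m)^2/(2v_1^3m)$ & $[21.78,\ 21.95]$\\
$\hat v_1-\hat v_1^{-1}=v_4^3zy^2/(\zeta b^2)$ & $[0.0026,\ 0.0028]$\\
$\hat v_4-\hat v_4^{-1}=324\,mz/(125v_1^3)$ & $[0.161,\ 0.162]$\\
$\hat y=b/(b+m)$ & $[0.99699,\ 0.99703]$\\
$\hat z=b/(b+m+1)$ & $[0.9533,\ 0.9538]$\\
\bottomrule
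\end{tabular}
\end{center}
The increasing function $v-v^{-1}$ is below $0.002$ at $1.001$ and above $0.0039$ at $1.002$. It is below $0.160$ at $1.083$ and above $0.163$ at $1.085$. So the continuous map $(v_1,v_4,y,z)\mapsto(\hat v_1,\hat v_4,\hat y,\hat z)$ sends the box into itself. By Brouwer's theorem it has a fixed point, and this point solves \eqref{eq:five}.

Put $\theta_t=1-1/Q_t$. Since $\theta_t=(v_t-v_t^{-1})/v_t$ for $t=1,4$, the table gives
\begin{equation}\label{eq:theta}
\theta_1\in[0.0025,0.0028],\qquad\theta_2=-3,\qquad\theta_3=\tfrac{61}{36},\qquad\theta_4\in[0.148,0.150].
\end{equation}

\emph{Step 3: attraction.} Under $\Lambda_t$, the ratio $e/f$ becomes $c_{t+1}-(e/f)^2(f/f')$, which equals $c_{t+1}Q_{t+1}$ at $X_t$. The other two shape coordinates become $u_3$ and $\log|K_t|+2u_1-3u_2-2u_3$. The derivative of the shape map at $X_t$ is therefore $M(\theta_{t+1})$, where
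\[
M(\theta)=\begin{pmatrix}2\theta&-\theta&0\\0&0&1\\2&-3&-2\end{pmatrix}.
\]
Let $\xi^3-T\xi^2+U\xi-\Delta$ be the characteristic polynomial of the product $M(\theta_1)M(\theta_4)M(\theta_3)M(\theta_2)$. Write $S=\sum_{t=1}^4\theta_t$ and $P=\prod_{t=1}^4\theta_t$. Multiplying out gives
\begin{align*}
T&=-14+4S-4(\theta_1+\theta_3)(\theta_2+\theta_4)+16P,\\
U&=81-36S+24(\theta_1+\theta_3)(\theta_2+\theta_4)+16(\theta_1\theta_3+\theta_2\theta_4)-128P,\\
\Delta&=256P .
\end{align*}
Now insert \eqref{eq:theta}. The resulting expressions are affine in each of $\theta_1$ and $\theta_4$, so it suffices to evaluate them at the four corners:
\begin{align*}
T&=\tfrac{10}9+16\theta_1-\tfrac{25}9\theta_4-\tfrac{256}3\theta_1\theta_4\in[0.70,\,0.71],\\
U&=6-\tfrac{728}9\theta_1-\tfrac{130}3\theta_4+\tfrac{2024}3\theta_1\theta_4\in[-0.45,\,-0.36],\\
\Delta&=-\tfrac{3904}3\theta_1\theta_4\in[-0.55,\,-0.48].
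\end{align*}
By the Schur-Cohn criterion \cite{elaydi}, all roots of this real cubic lie in the open unit disk if and only if $|T+\Delta|<1+U$ and $|U-T\Delta|<1-\Delta^2$. Both conditions hold:
\[
|T+\Delta|\le0.23<0.55\le1+U,\qquad|U-T\Delta|\le0.12<0.69\le1-\Delta^2 .\qedhere
\]
\end{proof}

\subsection{Reaching the solution from an initial point}

The initial states form the hypersurface $a=\mu(w)$, so it is not obvious that any of them leads to a given open set of states. Li, Jiang and Hong \cite{ljh} met this difficulty and resolved it with a computer-certified orbit. We use a general argument instead. When run backwards, the iteration approaches the two-dimensional linear recurrence of Barzilai and Borwein \cite{bb}, whose rotation carries open sets across the hypersurface.

\begin{proposition}\label{prop:reach}
Suppose that $\lambda_3-\lambda_2\le\min\{\lambda_2-\lambda_1,\lambda_4-\lambda_3\}$. Let $\mathcal U$ be a nonempty open set of states with $a\in(\lambda_2,\lambda_3)$. Then $F^N(\mu(w),w)\in\mathcal U$ for some $w\in(0,\infty)^4$ and some $N\ge0$.
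\end{proposition}

\begin{proof}
\emph{Step 1: a backward orbit.} Let $(a',w')$ be a state with $a'\in(\lambda_2,\lambda_3)$. The function
\[
a\mapsto\sum_i\frac{(\lambda_i-a')(w')^i}{(\lambda_i-a)^2}
\]
tends to $-\infty$ as $a\downarrow\lambda_2$ and to $+\infty$ as $a\uparrow\lambda_3$. Take a zero $a\in(\lambda_2,\lambda_3)$ and put $w^i=(w')^i/(\lambda_i-a)^2$. Then $F(a,w)=(a',w')$. Repeating this, we obtain an orbit $(a_k,w_k)_{k\le0}$ with all $a_k\in(\lambda_2,\lambda_3)$ and $(a_0,w_0)\in\mathcal U$.

We use the coordinates $Z=(s,\ell,q^1,q^4)$ given by
\[
s=\log\frac{a-\lambda_2}{\lambda_3-a},\qquad\ell=\log\frac{w^3}{w^2},\qquad q^1=\frac{w^1}{w^2},\qquad q^4=\frac{w^4}{w^3}.
\]
Put $\beta_1(a)=(a-\lambda_1)/(a-\lambda_2)$ and $\beta_4(a)=(\lambda_4-a)/(\lambda_3-a)$. By the assumption on the gaps, both are at least $2$ on $(\lambda_2,\lambda_3)$. In these coordinates \eqref{eq:F} reads
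\begin{equation}\label{eq:back}
\begin{gathered}
s_{k+1}=\ell_k+\log\frac{1+\beta_4(a_{k+1})q_k^4}{1+\beta_1(a_{k+1})q_k^1},\qquad
\ell_{k+1}=\ell_k-2s_k,\\
q_{k+1}^i=\beta_i(a_k)^2q_k^i\quad(i=1,4).
\end{gathered}
\end{equation}
Hence $q_k^i=O(4^k)$ as $k\to-\infty$. Also $\beta_i(a_{k+1})q_k^i\le q_{k+2}^i$ for $k\le-2$, so
\[
\binom{s_{k+1}}{\ell_{k+1}}=L\binom{s_k}{\ell_k}+O(4^k),\qquad L=\begin{pmatrix}0&1\\-2&1\end{pmatrix}.
\]
The eigenvalues of $L$ are $\sqrt2e^{\pm\mathrm i\psi}$, where $2\cos\psi=1/\sqrt2$. Thus $L^{-1}$ is a contraction in a suitable norm, and $Z_k\to0$ as $k\to-\infty$.

\emph{Step 2: the dynamics near $Z=0$.} If the $q^i$ are allowed either sign, $F$ is smooth near its fixed point $Z=0$. Its derivative there is block triangular. One diagonal block is $L$, and the other is a diagonal matrix with entries at least $4$. So $F$ has a local inverse $G$. In a suitable norm, $\|DG\|\le0.8$ on a small ball $\mathcal B$ centered at $0$, and hence $G(\mathcal B)\subset\mathcal B$. By \eqref{eq:back}, $G$ preserves the sign of each $q^i$ and divides it by at least $4$.

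Let $J$ be the projection onto the $(s,\ell)$-plane along the complementary invariant subspace of $DF(0)$. Then $J\,DG(0)=L^{-1}J$ and $JZ=(s,\ell)+O(|q|)$. Define $h_j=L^jJ\,G^j$ on $\mathcal B$. We have
\[
h_{j+1}-h_j=L^{j+1}\,(JG-L^{-1}J)\circ G^j .
\]
The map $JG-L^{-1}J$ and its derivative vanish at $0$. So the right side and its derivative are $O(2^{j/2}\,0.8^{2j})$, which is summable. Hence $h_j$ converges in $C^1$ to a map $h$ with $Dh(0)=J$. After shrinking $\mathcal B$, the map $h:\mathcal B\to\mathbb R^2$ is a submersion, and is therefore open.

\emph{Step 3: crossing the hypersurface.} By Step 1 and continuity, there is an open ball $\mathcal O\subset\mathcal B$ on which $q^1,q^4>0$ and which some iterate of $F$ maps into $\mathcal U$. Since $h(\mathcal O)$ is open, we can choose $Z',Z''\in\mathcal O$ with $h(Z')$ and $h(Z'')$ linearly independent.

Put $\chi(Z)=s(Z)-s(F(Z))$. This function vanishes exactly when $a=\mu(w)$, and by \eqref{eq:back} it equals $s-\ell+O(|q|)$ near $0$. The $q$-coordinates of $G^j(Z)$ are $O(4^{-j})$, so for $Z\in\mathcal O$,
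\[
2^{j/2}\chi(G^j(Z))=(1,-1)\big(\sqrt2L^{-1}\big)^jh(Z)+o(1).
\]
The matrix $\sqrt2L^{-1}$ is conjugate to a rotation by $\psi$. The ratio $\psi/\pi$ is irrational, because $2\cos\psi=1/\sqrt2$ is not an algebraic integer. So the row vectors $(1,-1)(\sqrt2L^{-1})^j$ accumulate at every point of an ellipse centered at the origin. Some row vector on this ellipse is positive on $h(Z')$ and negative on $h(Z'')$. Consequently,
\[
\chi(G^j(Z'))>0>\chi(G^j(Z''))
\]
for some large $j$. By the intermediate value theorem, $\chi(G^j(Z))=0$ for some $Z\in\mathcal O$. Then $G^j(Z)$ is an initial state with positive weights, and its orbit enters $\mathcal U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four}}

Take $b$ and $m$ from Proposition~\ref{prop:cycle}. Let $A^*$ be diagonal, with $\lambda_1=(b+m+1)/(\kappa-1)$ and consecutive gaps $b,m,1$. Its condition number is $\kappa$.

Choose a norm on shapes in which the derivative in Proposition~\ref{prop:cycle} is a strict contraction. For $\eta>0$, let $\mathcal C$ be the cone of vectors $X$ that have the same signs as $X_1$ and satisfy $\|u(X)-u(X_1)\|\le\eta$. Note that $\zeta^4\in[0.75,0.76]$. For small $\eta$, the following therefore hold on $\mathcal C$:
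\begin{itemize}
\item no coordinate vanishes in any of the four stages of $\Lambda$;
\item $\Lambda$ preserves the signs, and $\|u(\Lambda(X))-u(X_1)\|\le\eta'$ for some $\eta'<\eta$;
\item $\Lambda$ multiplies the coordinate $f$ by a factor in $[0.7,0.8]$.
\end{itemize}

For a matrix $A$ near $A^*$, let $\mathcal W_A$ be the open set of states whose coordinates of phase $1$ lie in the interior of $\mathcal C$ and have $f<\varepsilon_0$. The section $\mathcal C\cap\{f=1\}$ is compact. Start from $\varepsilon X$ with $X$ in this section, take eight steps with $\gamma_k\in[1-\sigma,1]$, and divide the new coordinates by $\varepsilon$. By four applications of Proposition~\ref{prop:limit}, the result tends to $\Lambda(X)$ as $\varepsilon,\sigma\to0$ and $A\to A^*$. The convergence is uniform in $X$ and in the $\gamma_k$. So if $\varepsilon_0$, $\sigma$ and $\|A-A^*\|$ are small, any eight such steps map $\mathcal W_A$ into itself and multiply $f$ by a factor in $[0.6,0.9]$.

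Consider an orbit that enters $\mathcal W_A$. By Proposition~\ref{prop:limit}, there are $C',c'>0$ such that, from then on,
\[
V_k\le C'\,0.9^{k/8},\qquad\min_i|1-\alpha_k\lambda_i|\ge c'\,0.6^{k/8}.
\]
In particular, no coefficient vanishes. The first bound and \eqref{eq:drop} give $\|g_{k+2}\|/\|g_k\|=O(0.9^{k/16})$. The second bound gives $\|g_{k+1}\|/\|g_k\|\ge c'\,0.6^{k/8}$. Multiplying these estimates yields $e^{-Ck^2}\le\|g_k\|\le e^{-ck^2}$ for all large $k$, with absolute constants $c,C>0$.

It remains to enter $\mathcal W_A$. For $A=A^*$, let $\mathcal U$ be the set of states with $a\in(\lambda_2,\lambda_3)$ that $F^6$ maps into $\mathcal W_{A^*}$. This set is open. It contains $F^2(\mathcal W_{A^*})$ when $\varepsilon_0$ is small, because $e_2>0$. Since $m$ is the smallest gap, Proposition~\ref{prop:reach} provides positive weights $w$ such that the BB orbit of $(\mu(w),w)$ enters $\mathcal W_{A^*}$ after some number $N$ of steps. Let $x_0^*$ be the point with $d_0^i=\sqrt{w^i}$.

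The coordinates after $N$ steps depend continuously on $(A,x_0,\gamma_1,\dots,\gamma_N)$ near $(A^*,x_0^*,1,\dots,1)$, because the eigenvalues of $A^*$ are simple. Decrease $\sigma$ if necessary. Then the state after $N$ steps lies in $\mathcal W_A$ for all $(A,x_0)$ in a neighborhood $\Omega$ of $(A^*,x_0^*)$ and all $\gamma_k\in[1-\sigma,1]$. This completes the proof. \qed

\medskip

The set $\Omega$ may be small, and the example does not say that superlinear convergence is typical among four-dimensional problems. Together with \cite{ljh}, it shows that linear and superlinear convergence both occur on open sets when $n=4$.

For suitable large matrices, on the other hand, the superlinear behavior is the typical one. Give the eigenvalue $\lambda_i$ of $A^*$ the multiplicity $\lceil\nu w^i/\lambda_i^2\rceil$, and let $x_0$ be a standard Gaussian vector. By the law of large numbers, the initial weights converge in probability to $w/\sum_iw^i$ as $\nu\to\infty$. So the BB method converges superlinearly with probability tending to one.

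\section{Conclusion}\label{sec:conclusion}

We have studied how far the superlinear convergence of the BB method extends beyond dimension two. Contrary to the prediction of the simplified model, it occurs on an open set of four-dimensional problems, at the rate $e^{-\Theta(k^2)}$. Under arbitrarily small random moves of the stepsize between the two BB formulas, this order is the best possible in dimension four, and from dimension five on only linear convergence remains.

It is still open whether the unperturbed method is only linear from almost every initial point when $n\ge5$. By Proposition~\ref{prop:budget}, it would suffice to prove that $R_k=O(k)$ almost everywhere.

\begin{thebibliography}{99}

\bibitem{bb} J. Barzilai and J. M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.}, 8:141--148, 1988.

\bibitem{spg} E. G. Birgin, J. M. Mart\'inez and M. Raydan. Nonmonotone spectral projected gradient methods on convex sets. \emph{SIAM J. Optim.}, 10:1196--1211, 2000.

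\bibitem{dai13} Y.-H. Dai. A new analysis on the Barzilai-Borwein gradient method. \emph{J. Oper. Res. Soc. China}, 1:187--198, 2013.

\bibitem{df} Y.-H. Dai and R. Fletcher. On the asymptotic behaviour of some new gradient methods. \emph{Math. Program.}, 103:541--559, 2005.

\bibitem{dhl} Y.-H. Dai, Y. Huang and X.-W. Liu. A family of spectral gradient methods for optimization. \emph{Comput. Optim. Appl.}, 74:43--65, 2019.

\bibitem{dailiao} Y.-H. Dai and L.-Z. Liao. $R$-linear convergence of the Barzilai and Borwein gradient method. \emph{IMA J. Numer. Anal.}, 22:1--10, 2002.

\bibitem{elaydi} S. Elaydi. \emph{An Introduction to Difference Equations}. Springer, third edition, 2005.

\bibitem{gu3} R. Gu. Root-superlinear convergence of the three-dimensional Barzilai--Borwein method and the choice of initial points. arXiv:2612.33496, 2026.

\bibitem{ljh} D. Li, X. Jiang and M. Hong. Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.

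\bibitem{lisun} D. Li and R. Sun. On a faster $R$-linear convergence rate of the Barzilai-Borwein method. arXiv:2101.00205, 2021.

\bibitem{raydan93} M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. \emph{IMA J. Numer. Anal.}, 13:321--326, 1993.

\bibitem{raydan97} M. Raydan. The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem. \emph{SIAM J. Optim.}, 7:26--33, 1997.

\bibitem{yy1} S. Yang and Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026.

\bibitem{yy2} S. Yang and Y.-X. Yuan. Lyapunov functions and $R$-linear convergence for quadratic Barzilai--Borwein dynamics. arXiv:2609.12084, 2026.

\end{thebibliography}

\end{document}
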